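# A Short Proof of the Main Theorems of Partitioned Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partitioned optimization framework of Audet, Bouchet and Bourdin replaces a possibly discontinuous problem over a Banach space by a finite-dimensional search among the sets of a partition. Its theory consists of two theorems. The first lifts global, local and generalized local solutions of the reformulation to the initial problem. The second shows that derivative-free algorithms with a covering step reach such solutions. We prove both from two short lemmas. First, we follow the oracle along a single minimizing sequence, which makes it unnecessary to describe or compare its accumulation values. Second, we replace the imported convergence theory of the covering step by one packing argument. The deepest result we use is the Bolzano–Weierstrass theorem.

## 1 Introduction

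The object of this note is the problem

$$
\underset{y\in\mathbb Y}{\text{minimize}}\quad \varphi(y)\quad\text{subject to}\quad y\in\Omega. \tag{$\mathbf P_{\rm ini}$}
$$

Here $\Omega$ is a subset of a Banach space $\mathbb Y$, and $\varphi$ maps $\mathbb Y$ to $\overline{\mathbb R}\triangleq\mathbb R\cup\{\pm\infty\}$ and is finite at some point of $\Omega$. The *partitioned optimization framework* (POf) of [1] splits $\mathbb Y$ into sets $\mathbb Y(x)$ on which the problem has an accessible solution $\gamma(x)$. It then remains to minimize $\Phi\triangleq\varphi\circ\gamma$, which the *derivative-free partitioned optimization method* (DFPOm) does numerically. We show the idea of our proof in Section 1.1, recall the existing proof in Section 1.2, and summarize our contribution in Section 1.3.

### 1.1 Illustrative example with a discontinuous oracle

The following example combines those of [1, Section 1.1 and Remark 1]. Let $\sigma$ equal $1$ on $[0,+\infty[$ and $0$ elsewhere. On $\Omega=\mathbb Y\triangleq\mathbb R^2$, set

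$$
\varphi(y_1,y_2)\triangleq(y_2-\sigma(y_1))^2+|y_1|+\sigma(y_1).
$$

Fixing $y_1=x$ gives $\gamma(x)=(x,\sigma(x))$ and $\Phi(x)=|x|+\sigma(x)$. The infimum $0$ of $\Phi$ is approached at $x^*=0$ but is not attained. At this point $\gamma$ has two accumulation values, $(0,0)$ and $(0,1)$, and one must decide which of them solves the problem.

Any minimizing sequence makes this decision. Along $x^k\triangleq-2^{-k}$, the points $\gamma(x^k)$ converge to $(0,0)$, and their objective values $\Phi(x^k)$ converge to the lower bound $0$. The other accumulation value never needs to be examined.

### 1.2 Motivation for a new proof

The proof of [1, Theorem 1] examines all accumulation values, through six lemmas. It shows that $\gamma$ has finitely many of them at $x^*$, decomposes the accumulation values of $\Phi$ accordingly, derives an inequality between nested infima, and selects the best candidate.

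The proof of [1, Theorem 2] adds three propositions. One is a convergence theorem quoted from [2], one verifies its hypotheses, and one transfers lower semicontinuity from $\varphi$ to $\Phi$. The example suggests that most of these steps can be avoided.

### 1.3 Contribution and outline

We give a self-contained proof of both theorems. Lemma 1 lifts a locally minimizing sequence of $\Phi$ to a generalized local solution of Problem $(\mathbf P_{\rm ini})$. For Theorem 1, such a sequence exists by definition. For Theorem 2, Lemma 2 shows that the algorithm generates one.

We also account for the value $-\infty$, which the statements of [1] allow but its proofs tacitly exclude. Theorems 1.c) and 2 hold exactly as stated in [1]. Theorems 1.a) and 1.b) need a proviso that is void unless $\varphi$ takes this value, and we show that it is necessary.

Section 2 credits the ideas we use. Section 3 contains the statements and their proofs, and Section 4 records what else the proofs give.

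## 2 Review of related literature

The closest work is [1], to which the framework, the assumptions and both theorems are due. Our numbering and comparisons refer to its October 2025 version, and not to the preliminary version of July 2024. We keep three elementary ingredients of its proof: the inequality (2) below, the pull-back of neighbourhoods by the index function, and the use of uniform continuity to obtain a limit of $\gamma$. In particular, our argument for Theorems 1.a) and 1.b) is essentially that of [1]. It is the classical principle of partial minimization; see [4] and [6, Chapter 1]. The simplification concerns Theorems 1.c) and 2.

The covering step comes from [2]. The analysis of direct search given there, which also handles meshes and sufficient decrease, has two stages. It proves that the trial points are locally dense [2, Proposition 3], and then passes to the limit along trial points within each continuity set [2, Proposition 2]. Our Lemma 2 borrows the Bolzano–Weierstrass argument of the first stage, which is also the familiar separation property of farthest-point selection [5]. We apply it to a single ball of improving points, so neither the density statement nor the passage to the limit is needed.

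Two properties isolated by our proof are known under other names. The extraction property in Lemma 1 is *inner semicompactness*, which serves in [3, Section 4.1] to compare the local minimizers of two formulations of a problem. The property of $\Phi$ used in Lemma 2 is Zheng's *robustness* [7].

## 3 Formal framework and theoretical results

Sections 3.1 and 3.2 recall the setting and the two theorems of [1]. All proofs are gathered in Section 3.3.

**Notation.** The open ball of centre $x$ and radius $r$ is $B(x,r)$. A set $A$ is *ample* when $A\subseteq\operatorname{cl}(\operatorname{int}(A))$. The function $\overline{f_A}$ equals $f$ on $A$ and $+\infty$ elsewhere. For a map $g$, the set $\mathcal{ACC}(g;a)$ collects all limits of sequences $(g(a^k))_k$ such that $a^k\to a$ and each $a^k$ lies in the domain of $g$. Constant sequences are allowed, and limits of objective values are taken in $\overline{\mathbb R}$.

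### 3.1 The POf and the lifting of solutions

**Framework 1** (POf). The space $\mathbb Y$ is partitioned into sets $\mathbb Y(x)$ indexed by a finite-dimensional normed space $\mathbb X$. The *index function* $\chi:\mathbb Y\to\mathbb X$ is defined by $y\in\mathbb Y(\chi(y))$. Let $X\neq\emptyset$ be the set of indices $x$ such that $\varphi$ is finite somewhere on $\mathbb Y(x)\cap\Omega$. For each $x\in X$, an *oracle* provides a global minimizer $\gamma(x)$ of $\varphi$ over $\mathbb Y(x)\cap\Omega$, with $\varphi(\gamma(x))$ finite. The reformulation is

$$
\underset{x\in\mathbb X}{\text{minimize}}\quad\Phi(x),\qquad
\Phi(x)\triangleq\begin{cases}\varphi(\gamma(x))&\text{if }x\in X,\\+\infty&\text{if }x\notin X.\end{cases}\tag{$\mathbf P_{\rm ref}$}
$$

**Definition 1.** A point $a^*\in\operatorname{cl}(A)$ is a *generalized local solution* to the minimization of $f$ over $A$ when one of its neighbourhoods $V$ satisfies $\inf\overline{f_A}(V)=\inf\mathcal{ACC}(\overline{f_A};a^*)$.

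**Assumption 1.** The map $\chi$ is continuous. The set $X$ is partitioned into finitely or countably many sets $X_i$, on each of which $\gamma$ is uniformly continuous. Every point of $\operatorname{cl}(X)$ has a neighbourhood that meets only finitely many $X_i$.

We write $D\triangleq\{y\in\Omega:\varphi(y)=-\infty\}$. This set is empty in any nondegenerate problem.

**Theorem 1** ([1, Theorem 1]). *Let Assumption 1 hold in Framework 1.*

a) *If $x^*$ solves $(\mathbf P_{\rm ref})$ globally, then $\gamma(x^*)$ solves $(\mathbf P_{\rm ini})$ globally, provided that $D=\emptyset$.*

b) *If $x^*\in X$ solves $(\mathbf P_{\rm ref})$ locally, then $\gamma(x^*)$ solves $(\mathbf P_{\rm ini})$ locally, provided that $\gamma(x^*)\notin\operatorname{cl}(D)$.*

c) *If $x^*\in\operatorname{cl}(X)$ is a generalized local solution to $(\mathbf P_{\rm ref})$, then some element of $\mathcal{ACC}(\gamma;x^*)$ is a generalized local solution to $(\mathbf P_{\rm ini})$.*

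**Remark 1.** The provisos on $D$ are not written in [1], whose proof uses the inequality (2) at every feasible point and thus presumes $D=\emptyset$. They lose nothing: since $\varphi(\gamma(x^*))$ is finite, each conclusion implies its proviso.

They also cannot be omitted. Take $\mathbb X=\mathbb Y=\Omega=\mathbb R$ and $\mathbb Y(x)=\{x\}$, with $\varphi(y)=y$ for $y\ge0$ and $\varphi(y)=-\infty$ for $y<0$. Assumption 1 holds with the single piece $X=[0,+\infty[$. The index $0$ minimizes $\Phi$ globally, but $\gamma(0)=0$ is not a local minimizer of $\varphi$.

### 3.2 The DFPOm and its convergence

The DFPOm applies the following scheme from [1, 2] to Reformulation $(\mathbf P_{\rm ref})$.

**Algorithm 1.** Choose $x^0\in X$ and set $\mathcal H^0\triangleq\{x^0\}$. For each $k\in\mathbb N$, perform these steps.

1. **Covering step.** Let $\mathcal T_{\rm C}^k$ be the set of maximizers of $\operatorname{dist}(\cdot,\mathcal H^k)$ over the closed unit ball centred at $x^k$. Choose a minimizer $t^k$ of $\Phi$ over $\mathcal T_{\rm C}^k$. If $\Phi(t^k)<\Phi(x^k)$, set $x^{k+1}\triangleq t^k$ and $\mathcal T_{\rm A}^k\triangleq\emptyset$, and skip Step 2.
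2. **Core step.** An arbitrary algorithm supplies a finite set $\mathcal T_{\rm A}^k\subseteq\mathbb X$. If this set contains a point strictly better than $x^k$, let $x^{k+1}$ be one of its best points. Otherwise set $x^{k+1}\triangleq x^k$.
3. **Update step.** Set $\mathcal H^{k+1}\triangleq\mathcal H^k\cup\mathcal T_{\rm C}^k\cup\mathcal T_{\rm A}^k$.

**Assumption 2.** The map $\chi$ sends bounded sets to bounded sets. The restriction of $\varphi$ to $\gamma(X)$ is bounded below and has bounded sublevel sets. Each $X_i$ is ample, and the restriction of $\varphi$ to each $\gamma(X_i)$ is continuous.

**Theorem 2** ([1, Theorem 2]). *Let Assumptions 1 and 2 hold in Framework 1. Every sequence $(x^k)_{k\in\mathbb N}$ generated by Algorithm 1 has an accumulation point, and each accumulation point $x^*$ has the following properties.*

a) *Some element of $\mathcal{ACC}(\gamma;x^*)$ is a generalized local solution to $(\mathbf P_{\rm ini})$.*

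b) *If $x^*\in X$, if $\mathcal{ACC}(\gamma;x^*)\subseteq\Omega$, and if $\varphi$ is lower semicontinuous at each point of $\mathcal{ACC}(\gamma;x^*)$, then $\gamma(x^*)$ solves $(\mathbf P_{\rm ini})$ locally.*

**Remark 2.** The set $\mathcal T_{\rm C}^k$ may be infinite, so the algorithm presupposes, as in [1], that $t^k$ can be chosen. Our proof applies unchanged if $\mathcal T_{\rm C}^k$ is reduced to any one of its points, in which case the choice is always possible.

### 3.3 Proofs of Theorems 1 and 2

We establish the two lemmas in Section 3.3.1, and deduce the theorems in Sections 3.3.2 and 3.3.3.

#### 3.3.1 Two lemmas on minimizing sequences

Framework 1 gives

$$
\gamma(x)\in\Omega,\qquad \chi(\gamma(x))=x,\qquad \varphi(\gamma(x))=\Phi(x)\qquad\text{for all }x\in X, \tag{1}
$$

$$
\overline{\varphi_\Omega}(y)\ge\Phi(\chi(y))\qquad\text{for all }y\in\mathbb Y\setminus D. \tag{2}
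$$

Indeed, (2) is trivial when its left side is $+\infty$. Otherwise $y\in\Omega$ and $\varphi(y)$ is finite, so $\chi(y)\in X$ and (2) expresses the optimality of $\gamma(\chi(y))$.

The first lemma turns the observation of Section 1.1 into a general statement.

**Lemma 1.** *Let Assumption 1 hold. Suppose that $x^k\in X$, $x^k\to x^*$ and $\Phi(x^k)\to m\in\overline{\mathbb R}$, and that $\Phi\ge m$ on a neighbourhood $U$ of $x^*$. Then $(\gamma(x^k))_k$ has an accumulation point. Each such point $y^*$ satisfies $\chi(y^*)=x^*$ and is a generalized local solution to $(\mathbf P_{\rm ini})$.*

**Proof.** Some neighbourhood of $x^*$ meets only finitely many $X_i$, so a subsequence of $(x^k)_k$ stays in a single $X_i$. By uniform continuity, its image under $\gamma$ is a Cauchy sequence, which converges in $\mathbb Y$.

Now let $\gamma(x^k)\to y^*$ along any subsequence. By (1) and the continuity of $\chi$, we have $y^*\in\operatorname{cl}(\Omega)$ and $\chi(y^*)=x^*$. If $y^*\in\operatorname{cl}(D)$, both infima in Definition 1 equal $-\infty$ for $V=\mathbb Y$. Otherwise $V\triangleq\chi^{-1}(U)\setminus D$ is a neighbourhood of $y^*$, and $\overline{\varphi_\Omega}\ge m$ on $V$ by (2). Both infima are therefore at least $m$. They both equal $m$, because $\overline{\varphi_\Omega}(\gamma(x^k))=\Phi(x^k)\to m$. ∎

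The second lemma shows that every convergent subsequence of iterates meets the hypotheses of Lemma 1. By induction on $k$, the iterate $x^k$ belongs to $\mathcal H^k$ and minimizes $\Phi$ over it, and the sets $\mathcal H^k$ increase. Hence $(\Phi(x^k))_k$ is nonincreasing, every $x^k$ lies in $X$, and

$$
\Phi\ \ge\ m\triangleq\lim_{j\to\infty}\Phi(x^j)\quad\text{on every }\mathcal H^k. \tag{3}
$$

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $x^*$ be an accumulation point of the iterates of Algorithm 1. Then $\Phi\ge m$ on $B(x^*,1)$.*

**Proof.** Suppose that $S\triangleq\{x\in B(x^*,1):\Phi(x)<m\}$ is nonempty. As $S\subseteq X$, it meets some $X_i$. The function $\Phi_{|X_i}=\varphi_{|\gamma(X_i)}\circ\gamma_{|X_i}$ is continuous, so $S\cap X_i=W\cap X_i$ for some open set $W$. Since $X_i$ is ample, $W$ meets $\operatorname{int}(X_i)$. Thus $S$ contains a ball $B(c,\rho)$ with $\rho>0$. By (3), this ball meets no $\mathcal H^k$.

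Since $\|c-x^*\|<1$, the set $K\triangleq\{k:\|c-x^k\|\le1\}$ is infinite. For $j<k$ in $K$, the point $t^j$ belongs to $\mathcal H^k$, and $c$ is a candidate in the maximization that defines $\mathcal T^k_{\rm C}$. Hence

$$
\|t^k-t^j\|\ \ge\ \operatorname{dist}(t^k,\mathcal H^k)\ \ge\ \operatorname{dist}(c,\mathcal H^k)\ \ge\ \rho.
$$

The sequence $(t^k)_{k\in K}$ therefore has no convergent subsequence, although it stays within distance $2$ of $c$. This is impossible in the finite-dimensional space $\mathbb X$. ∎

#### 3.3.2 Proof of Theorem 1

**Proof.** In cases a) and b), we have $x^*\in X$ (in case a), because $X\ne\emptyset$), and $\Phi\ge\Phi(x^*)$ on a neighbourhood $U$ of $x^*$. In case a) we take $U=\mathbb X$. By (1) and (2), $\overline{\varphi_\Omega}\ge\varphi(\gamma(x^*))$ on $\chi^{-1}(U)\setminus D$. This set is $\mathbb Y$ in case a), and a neighbourhood of $\gamma(x^*)$ in case b).

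In case c), choose a neighbourhood $U$ of $x^*$ such that $m\triangleq\inf\Phi(U)=\inf\mathcal{ACC}(\Phi;x^*)$. As $U$ meets $X$, we have $m<+\infty$, so we may take real numbers $m_k>m$ tending to $m$. For each $k$, some element of $\mathcal{ACC}(\Phi;x^*)$ is less than $m_k$. Hence there is $x^k\in U\cap B(x^*,2^{-k})$ with $m\le\Phi(x^k)<m_k$, and in particular $x^k\in X$. Lemma 1 applies to this sequence, and the point $y^*$ it provides belongs to $\mathcal{ACC}(\gamma;x^*)$. ∎

#### 3.3.3 Proof of Theorem 2

**Proof.** The points $\gamma(x^k)$ lie in the sublevel set of $\varphi_{|\gamma(X)}$ of level $\Phi(x^0)$. By Assumption 2, they form a bounded sequence, and so do the points $x^k=\chi(\gamma(x^k))$. Thus $(x^k)_k$ has an accumulation point.

Let $x^*$ be any such point, and let $m$ be as in (3). By Lemma 2, we may apply Lemma 1 with $U=B(x^*,1)$ to a subsequence converging to $x^*$. We obtain a generalized local solution $y^*\in\mathcal{ACC}(\gamma;x^*)\cap\mathbb Y(x^*)$, which is the limit of a subsequence of $(\gamma(x^k))_k$. This proves a).

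Under the hypotheses of b), the point $y^*$ lies in $\mathbb Y(x^*)\cap\Omega$. The optimality of $\gamma(x^*)$, the lower semicontinuity of $\varphi$ at $y^*$, and Lemma 2 give in turn

$$
\Phi(x^*)\ \le\ \varphi(y^*)\ \le\ m\ \le\ \Phi(x)\qquad\text{for all }x\in B(x^*,1).
$$

So $x^*$ solves $(\mathbf P_{\rm ref})$ locally. The constant sequence shows that $\gamma(x^*)\in\mathcal{ACC}(\gamma;x^*)$. Hence $\varphi$ is finite and lower semicontinuous at $\gamma(x^*)$, which gives $\gamma(x^*)\notin\operatorname{cl}(D)$. Theorem 1.b) now proves b). ∎

## 4 General discussion

Section 4.1 lists two by-products of the proofs, and Section 4.2 indicates a question they leave open.

### 4.1 Comments on the proofs

First, the proofs locate the solutions from the output of the method. Under the hypotheses of Theorem 2, *every* accumulation point $y^*$ of $(\gamma(x^k))_k$ is a generalized local solution to $(\mathbf P_{\rm ini})$. Indeed, the corresponding subsequence of $x^k=\chi(\gamma(x^k))$ converges to $\chi(y^*)$, so Lemmas 2 and 1 apply to it.

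Second, Assumptions 1 and 2 and the completeness of $\mathbb Y$ enter only through four of their consequences:

1. The map $\chi$ is continuous.
2. The sequence $(\gamma(x^k))_k$ has an accumulation point whenever the points $x^k\in X$ converge in $\mathbb X$.
3. The set $\{\Phi\le\Phi(x^0)\}$ is bounded.
4. For every open ball $B$ and every real $m$, the set $B\cap\{\Phi<m\}$ is empty or has nonempty interior.

Theorem 1 therefore holds under the first two conditions, and Theorem 2 under all four. When $\mathbb Y$ has finite dimension, the second condition holds as soon as $\gamma$ is bounded on bounded sets.

These conditions are strictly weaker than the assumptions of [1]. Take $\varphi(y_1,y_2)=(y_2-s(y_1))^2+|y_1|$ on $\Omega=\mathbb R^2$ and $\chi(y)=y_1$, where $s(x)=\sin(1/x)$ for $x\ne0$ and $s(0)=0$. Then $\gamma(x)=(x,s(x))$ and $\Phi(x)=|x|$, so all four conditions hold. However, $\mathcal{ACC}(\gamma;0)=\{0\}\times[-1,1]$ is infinite. Assumption 1 forbids this, since each of the finitely many pieces near $0$ contributes at most one limit. The finiteness on which the proof in [1] relies thus plays no role in ours.

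### 4.2 Perspectives for future work

The authors of [1] propose to allow oracles that return only approximate local solutions of the subproblems. In our proofs, the global optimality of $\gamma$ is used twice: in (2), and in the inequality $\Phi(x^*)\le\varphi(y^*)$ of Section 3.3.3. An extension along these lines would need local substitutes for these two inequalities. We do not pursue this here.
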